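# A Short Proof of the Coding Theorem for Maximum *a Posteriori* Restoration of Multicolour Images

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ferrari, Frigessi and Gonzaga de Sá showed that part of a maximum *a posteriori* (MAP) restoration can be found by solving a two-colour problem, in which one colour competes against all the others. The pixels won by that colour carry it in some exact MAP restoration. As in their work, the prior is an attractive Potts model, and the noise is independent, symmetric and at least as likely to report the true colour as any given false one. We prove the theorem, for any finite graph and any number of colours, by superimposing the two problems and making one substitution that lowers no term of their total energy. No earlier result is used. The resulting inequality also shows that the pixels won are correct in every MAP restoration when ties in the two-colour problem are broken against the chosen colour.

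*Keywords*: BAYESIAN IMAGE RESTORATION; CODING; ISOLATING CUTS; PARTIAL OPTIMALITY; POTTS MODEL

## 1. INTRODUCTION

A MAP restoration of a noisy image is a mode of the posterior distribution. With an attractive Potts prior and two colours, it can be computed from a minimum cut (Greig *et al.*, 1989). With three or more colours the problem is NP hard on general graphs. Ferrari *et al.* (1995) proposed to single out a colour $\alpha$, code it as 0, code the other colours as 1, and restore the resulting binary image. Their main result, theorem 1, says that the pixels restored to 0 have colour $\alpha$ in an exact MAP restoration of the original image. The purpose of this paper is to give a simpler proof.

The idea can be seen with three colours and $\alpha=0$. Lay the binary restoration over any three-colour image, so that each pixel carries a pair (colour, code). Then substitute as follows.

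| Pair | (0, 0) | (1, 0) | (2, 0) | (0, 1) | (1, 1) | (2, 1) |
|---|---|---|---|---|---|---|
| Co-ordinates shared with (0, 1) | 1 | 0 | 0 | 2 | 1 | 1 |
| New pair | (0, 0) | **(0, 1)** | **(0, 1)** | (0, 1) | (1, 1) | (2, 1) |

Every pixel that had code 0 now has colour 0, and no two pairs have become less alike. The theorem follows because the posterior energy only counts agreements.

The result has been obtained in other settings and by several arguments. Ferrari *et al.* (1995) express the coded energy as the original energy plus a remainder, and split both into terms inside, outside and on the boundary of the restored region. Kovtun (2003) treats more general energies. His proof, as presented by Shekhovtsov and Hlaváč (2011), constructs a submodular auxiliary energy and checks separately that the remainder is monotone. Gridchyn and Kolmogorov (2013), proposition 10, give a brief derivation of partial optimality for $k$-submodular relaxations. To use it here one must also verify $k$-submodularity and relate the relaxation to the coded problems.

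In graph theory the result corresponds to the isolating cut lemma of Dahlhaus *et al.* (1994); see Cao *et al.* (2014), theorem 2.2. The shortest earlier argument that we know, and the closest to ours, is the exchange of cuts written out for a variant of that lemma by Henzinger *et al.* (2020), lemma 5. Applied to images, it needs a graph with one terminal for each colour and a partition of the vertices into three classes. Edges between the classes are counted once for the binary cut and again for the multicolour cut, and the two counts are compared.

Our proof modifies the two images in the same way as that argument does. What it simplifies is the verification: the terminal graph, the partition and both counts are replaced by the single observation (2.3) below. The general devices are also known. A sitewise operation that improves the sum of two energies is in the spirit of the multimorphisms of Cohen *et al.* (2006), and retractions of a label space that do not increase distances are used by Karzanov (1998). We have not seen the theorem proved by the rule on pairs given here.

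Section 2 contains the model, the theorem and its complete proof. Section 3 combines the colours and deals with ties. Section 4 extends the argument to other noise models.

## 2. PARTIAL MAXIMUM A POSTERIORI RESTORATION FOR POTTS MODELS

### 2.1. *Model*

Let $\Lambda$ be the vertex set of a finite graph, whose edges are written $\langle ij\rangle$. For $c\ge 2$ colours, the set of images is $\Omega=\{0,\dots,c-1\}^\Lambda$. Ferrari *et al.* (1995) state their theorem for $\Lambda\subset\mathbb Z^2$ and $c=3$.

The prior is the Potts distribution with inverse temperature $\beta$. Each pixel is independently misreported with probability $\epsilon>0$, all wrong colours being equally likely. Given data $\mathbf Y\in\Omega$, the log-posterior is, up to a constant, the energy

$$
L(\mathbf X|\mathbf Y)=\beta\sum_{\langle ij\rangle}\mathbf 1_{\{X_i=X_j\}}+h\sum_{i\in\Lambda}\mathbf 1_{\{X_i=Y_i\}},
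\qquad h=\log\frac{(c-1)(1-\epsilon)}{\epsilon}. \tag{2.1}
$$

A MAP restoration is a maximizer of $L(\cdot|\mathbf Y)$ over $\Omega$.

We assume that $\beta\ge0$ and $h\ge0$. The second condition means that $\epsilon\le(c-1)/c$. It is used tacitly in the original proof, and we show in Section 3 that it cannot be dropped.

### 2.2. *Coding and Superposition*

For a colour $\alpha$, put $C^\alpha(\mathbf Y)_i=0$ if $Y_i=\alpha$ and $C^\alpha(\mathbf Y)_i=1$ otherwise. Let $\mathbf Z^\alpha$ be any maximizer of $L\{\cdot|C^\alpha(\mathbf Y)\}$ over $\{0,1\}^\Lambda$, with the same $\beta$ and $h$, and let

$$
A^\alpha=\{i\in\Lambda: Z^\alpha_i=0\}.
$$

The original statement describes this set as $\{i:W_i=\alpha\}$, where $\mathbf W$ is any image with $C^\alpha(\mathbf W)=\mathbf Z^\alpha$.

**Theorem 1.** Let $\beta,h\ge0$. For any $\mathbf X\in\Omega$, let $\mathbf X'$ equal $\alpha$ on $A^\alpha$ and $\mathbf X$ elsewhere. Then

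$$
L(\mathbf X'|\mathbf Y)\ge L(\mathbf X|\mathbf Y).
$$

In particular, if $\mathbf X$ is a MAP restoration then $\mathbf X'$ is a MAP restoration with colour $\alpha$ throughout $A^\alpha$.

*Proof.* Form the pairs $p_i=(X_i,Z^\alpha_i)$ and $y_i=(Y_i,C^\alpha(\mathbf Y)_i)$. Let $m(p,q)\in\{0,1,2\}$ be the number of co-ordinates in which two pairs agree. By equation (2.1),

$$
L(\mathbf X|\mathbf Y)+L\{\mathbf Z^\alpha|C^\alpha(\mathbf Y)\}
=\beta\sum_{\langle ij\rangle}m(p_i,p_j)+h\sum_{i\in\Lambda}m(p_i,y_i). \tag{2.2}
$$

Put $o=(\alpha,1)$, and *replace by $o$ every pair that agrees with $o$ in neither co-ordinate*. No term $m(p,q)$ decreases. If both pairs are replaced, the term becomes 2. If only one, say $p$, is replaced, then

$$
m(p,q)\le 1\le m(o,q), \tag{2.3}
$$

because $p\ne q$ and because $q$ was not replaced.

The replaced pairs are those of the form $(\gamma,0)$ with $\gamma\neq\alpha$. So no $y_i$ changes, $\mathbf X$ becomes $\mathbf X'$, and $\mathbf Z^\alpha$ becomes some binary image $\mathbf Z'$. Since the sum (2.2) has not decreased and $\mathbf Z^\alpha$ is a maximizer,

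$$
L(\mathbf X'|\mathbf Y)-L(\mathbf X|\mathbf Y)\;\ge\; L\{\mathbf Z^\alpha|C^\alpha(\mathbf Y)\}-L\{\mathbf Z'|C^\alpha(\mathbf Y)\}\;\ge\;0. \tag{2.4}
$$

∎

In words, wherever the binary restoration claims a pixel for $\alpha$ and the multicolour image does not, both give way. Together they lose nothing. The binary image was already optimal and cannot gain, so the multicolour image cannot lose.

## 3. DECODING AND TIES

The algorithm of Ferrari *et al.* (1995) solves the coded problem for every colour and merges the answers into one image $\mathbf X^*$. Fix any order of the colours. Let $X_i^*$ be the last colour $\alpha$ for which $i\in A^\alpha$, and put $X_i^*=\,?$ if there is none.

Call $\mathbf Z^\alpha$ *minimal* if no maximizer of the same coded problem has a zero set strictly contained in $A^\alpha$. A maximizer with the fewest zeros is minimal, and so in particular is a unique maximizer.

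**Theorem 2.** Let $\beta,h\ge0$.

(a) Some MAP restoration agrees with $\mathbf X^*$ at every pixel where $X^*_i\ne\,?$.

(b) If $\mathbf Z^\alpha$ is minimal, every MAP restoration has colour $\alpha$ throughout $A^\alpha$.

(c) If all the $\mathbf Z^\alpha$ are minimal, the sets $A^\alpha$ are pairwise disjoint.

*Proof.* For (a), start from any MAP restoration and apply theorem 1 to each colour in the chosen order.

For (b), let $\mathbf X$ be a MAP restoration. The left-hand side of inequality (2.4) is then at most 0, so $\mathbf Z'$ also maximizes the coded energy. Its zero set is $\{i\in A^\alpha:X_i=\alpha\}$, which by minimality is all of $A^\alpha$.

Part (c) follows from (b), since a MAP restoration gives each pixel only one colour. ∎

The passage from 'some' to 'every' by means of a minimal solution is known; see Shekhovtsov and Hlaváč (2011), section 2.

Ferrari *et al.* (1995) announce the disjointness in (c) and omit the proof. Some rule for ties is in fact needed for both (b) and (c). Take $c=3$ and two adjacent pixels, with $\mathbf Y=(0,1)$ and $\beta>h>0$. The MAP restorations are $(0,0)$ and $(1,1)$. Both constant binary images solve the coded problems for $\alpha=0$ and $\alpha=1$, so we may have $A^0=A^1=\Lambda$.

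To see that $h\ge0$ is needed in theorem 1, take $c=3$ and three pixels in a row, with $\mathbf Y=(1,1,0)$, $\beta=3$ and $h=-1$. Non-constant images have energy at most 3. The constant images of colours 0, 1 and 2 have energies 5, 4 and 6. Here $C^0(\mathbf Y)=\mathbf Y$, so $A^0=\Lambda$, whereas the only MAP restoration is $(2,2,2)$.

## 4. OTHER ENERGIES

Since the proof works term by term, it allows unequal couplings $\beta_{ij}\ge0$. One more line allows arbitrary real site terms $f_i$, such as the log-likelihoods of independent Gaussian noise. Consider

$$
L(\mathbf X)=\sum_{\langle ij\rangle}\beta_{ij}\mathbf 1_{\{X_i=X_j\}}+\sum_{i\in\Lambda}f_i(X_i).
$$

Following Kovtun (2003), give the coded problem the same couplings and the site terms

$$
g_i(0)=f_i(\alpha),\qquad g_i(1)=\max_{\gamma\ne\alpha}f_i(\gamma).
$$

Make the substitution of Section 2.2. As before, no edge term decreases. At a replaced pixel we have $X_i\ne\alpha$, and hence

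$$
f_i(X_i)+g_i(0)\le g_i(1)+f_i(\alpha).
$$

The two sides are the combined site terms before and after the substitution. Thus inequality (2.4) holds for these energies, and theorems 1 and 2 follow unchanged. This recovers Kovtun's theorem for Potts interactions, in the form stated by Gridchyn and Kolmogorov (2013), theorem 1.
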